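\documentclass[aps,prl,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\begin{document}
\title{Short proofs of the output statistics and the capacity lower bound
for the per-sample zero-dispersion fiber channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give short proofs of the results of Turitsyn, Derevyanko, Yurkevich and
Turitsyn for one sample of a dispersionless Kerr fiber with distributed white
Gaussian noise, and for the companion linear channel with additional white
Gaussian phase noise. The exact conditional density of both channels follows
from one bounded martingale and a Gamma integral. Under an average power
constraint, the Shannon capacity is at least $\frac12\ln(s/4)$ nats per sample
at every signal to noise ratio $s$. This bound follows from the triangle
inequality and does not require the density.
\end{abstract}

\maketitle

\textit{Introduction} A linear channel with additive Gaussian noise carries
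$\ln(1+s)$ nats per complex symbol at signal to noise ratio (SNR) $s$
\cite{Shannon}. In an optical fiber the Kerr effect turns amplitude noise into
phase noise, the more strongly the higher the power, and it is no longer clear
that capacity keeps growing. Mitra and Stark \cite{Mitra} modelled the
nonlinearity by multiplicative noise, and Tang \cite{Tang} applied Pinsker's
correlation formula to a dispersionless fiber. Both obtained estimates that
decline at high power. Turitsyn, Derevyanko, Yurkevich and Turitsyn \cite{TDYT}
showed that the true capacity $\mathcal C$ of the per-sample dispersionless
channel does not decline. They computed the conditional probability density
function (PDF) of the output and deduced that
$\mathcal C\ge\frac12\ln s+O(1)$.

The PDF has been derived in several ways. Mecozzi \cite{Mecozzi} removed the
nonlinear phase by an integrating factor and worked with moments and their
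generating function. Ho \cite{Ho} expanded the noise in Karhunen--Lo\`eve modes,
evaluated an infinite product and inverted a characteristic function.
Ref.~\cite{TDYT} uses a path integral and a fluctuation determinant. Yousefi and
Kschischang \cite{YK} divided the fiber into segments and took the continuum
limit of a recursion of Bessel integrals; they also gave a Fokker--Planck
derivation. The growth of capacity is obtained in \cite{TDYT} from the
asymptotics of a Bessel integral, and in \cite{YK} by quoting a bound for the
amplitude channel, whose high-SNR behavior is studied in \cite{Lapidoth}.

In this Letter we replace these computations by two elementary arguments. We
treat both channels of \cite{TDYT} at once, as cases of
\begin{equation}
du=i\gamma|u|^2u\,dt+iu\circ dV+dB,\qquad u(0)=u_0 .
\label{sde}
\end{equation}
Here $t\in[0,z]$ is the distance along the fiber, $\gamma\ge0$, and $\circ$ is
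the Stratonovich product. The processes $\mathrm{Re}\,B$, $\mathrm{Im}\,B$ and
$V$ are independent Brownian motions, independent of $u_0$, with variances $Dt$,
$Dt$ and $D't$, where $D>0$ and $D'\ge0$. The nonlinear channel is $\gamma=1$,
$D'=0$, and the linear channel with multiplicative noise is $\gamma=0$. The noise
power is $N=2Dz$, as in the final formulae of \cite{TDYT}. We write
$u_0=r_0e^{i\phi_0}$ and $u(z)=re^{i\phi}$. The capacity $\mathcal C$ is the
supremum of the mutual information $\mathcal I(u_0;u(z))$, in nats, over inputs
with $\langle r_0^2\rangle\le S$, and $s=S/N$.

For this model, with any $z>0$ and $S>0$, we prove the exact PDF
(\ref{modes}), (\ref{pdf}), the value (\ref{CG}) of Pinsker's estimate, and the
capacity bounds (\ref{quarter})--(\ref{C0bound}). The proof of (\ref{quarter}),
which already gives $\mathcal C\ge\frac12\ln s+O(1)$, takes a few lines and is
independent of the rest. Our tools are It\^o calculus, uniqueness of Laplace and
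Fourier transforms, and textbook entropy inequalities.

\textit{Derivation of the conditional density} Fix $u_0$. The generator of
(\ref{sde}) is
\[
L=2D\,\partial_u\partial_{u^*}+\gamma|u|^2\partial_\phi
+\tfrac12D'\partial_\phi^2 .
\]
The coefficients of (\ref{sde}) are smooth and $L|u|^2=2D$, so the solution is
unique and does not explode.

The idea is to find test functions whose form $L$ preserves. For an integer
$m\ge0$ and $g=(u^*)^me^{-a|u|^2}$ we have $\partial_\phi g=-img$ and
$\partial_{u^*}\partial_ug=[a^2|u|^2-(m+1)a]g$. Therefore
\begin{equation}
Lg=\Big[(2Da^2-i\gamma m)|u|^2-2D(m+1)a-\frac{m^2D'}2\Big]g .
\label{Lg}
\end{equation}
Let $k_m=\sqrt{2i\gamma mD}$, fix $\lambda>0$, and put
\begin{gather*}
c(t)=\cosh k_mt+2D\lambda\frac{\sinh k_mt}{k_m},\qquad
a(t)=\frac{c'(t)}{2Dc(t)},\\
f_t(u)=e^{-m^2D't/2}\,c(t)^{-m-1}\,(u^*)^m e^{-a(t)|u|^2}.
\end{gather*}
Throughout, expressions at $k_m=0$ are defined by continuity.

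Since $c''=k_m^2c$ and $k_m^2$ is purely imaginary, $(|c|^2)''=2|c'|^2\ge0$.
Hence $(|c|^2)'$ stays at least as large as its initial value $4D\lambda$. It
follows that $|c|\ge1$ and
$\mathrm{Re}\,a=(|c|^2)'/(4D|c|^2)\ge\lambda/|c|^2$. Thus $f_t(u)$ is smooth and
bounded on $[0,z]\times\mathbb C$.

The equation $c''=k_m^2c$ also gives $-a'=2Da^2-i\gamma m$. Together with
$c'/c=2Da$ and (\ref{Lg}), this says that $\partial_tf_t=Lf_t$. By It\^o's
formula $f_{z-t}(u(t))$ is a local martingale, and being bounded it is a
martingale. Equating its means at $t=z$ and $t=0$ gives
\begin{equation}
\big\langle r^me^{-im\phi}e^{-\lambda r^2}\big\rangle=f_z(u_0).
\label{key}
\end{equation}

The left side is a Laplace transform in $r^2$, which we now invert. For every
integer $m$ define
\[
\beta_m=\frac{k_m}{2D\sinh k_mz},\qquad \alpha_m=\beta_m\cosh k_mz,
\]
\begin{equation}
P_m=2\beta_m\,e^{-m^2D'z/2}\,e^{-\alpha_m(r^2+r_0^2)}\,
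\mathrm I_{|m|}(2\beta_mrr_0),
\label{modes}
\end{equation}
where $\mathrm I_m(2x)=\sum_{j\ge0}x^{m+2j}/[j!\,(m+j)!]$ for $m\ge0$. Take
$m\ge0$ and $\lambda>|\alpha_m|$, and set $p=\lambda+\alpha_m$. The identity
$\cosh^2-\sinh^2=1$ and the definitions give
\[
c(z)=p/\beta_m,\qquad a(z)=\alpha_m-\beta_m^2/p .
\]
Integrate the Bessel series term by term, using
$\int_0^\infty r^{2n}e^{-pr^2}2r\,dr=n!/p^{n+1}$. The factors $(m+j)!$ cancel and
leave an exponential series; the same computation with $|\beta_m|$ and
$\mathrm{Re}\,p$ shows absolute convergence. We obtain
\begin{multline*}
\int_0^\infty r^me^{-\lambda r^2}P_m\,r\,dr\\
=e^{-m^2D'z/2}\Big(\frac{\beta_m}{p}\Big)^{m+1}r_0^m\,
e^{-(\alpha_m-\beta_m^2/p)r_0^2},
\end{multline*}
which is $e^{im\phi_0}f_z(u_0)$.

Compare this with (\ref{key}) and use uniqueness of the Laplace transform of a
complex measure. For $m=0$ we find that $r$ has density $rP_0$, so $r>0$ almost
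surely. For every $m\ge0$ we find
\begin{equation}
\big\langle e^{-im(\phi-\phi_0)}\psi(r)\big\rangle
=\int_0^\infty\psi(r)P_m\,r\,dr
\label{coeff}
\end{equation}
for all continuous $\psi$ with compact support in $(0,\infty)$. Complex
conjugation extends (\ref{coeff}) to $m<0$, since $P_{-m}=P_m^*$.

Finally, $\beta_m=O(1)$ and $\alpha_m=O(|m|^{1/2})$ as $|m|\to\infty$, while
$|\mathrm I_m(2x)|\le|x|^me^{|x|^2}/m!$. So the series
\begin{equation}
P(u,z|u_0)=\frac1{2\pi}\sum_{m=-\infty}^{\infty}e^{im(\phi-\phi_0)}P_m
\label{pdf}
\end{equation}
converges absolutely and uniformly for bounded $r$. By (\ref{coeff}), the measure
$P\,r\,dr\,d\phi$ and the law of $u(z)$ agree on all functions
$\psi(r)e^{im\phi}$. These functions determine a measure on the punctured plane,
by Fej\'er's theorem. Hence (\ref{pdf}) is the conditional PDF.

For $\gamma=1$, $D'=0$ this is the formula of \cite{TDYT} for the nonlinear
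channel. For $\gamma=0$ we have $\alpha_m=\beta_m=1/N$, which gives the formula
for multiplicative noise. In all cases the amplitude has the Rice density
\begin{equation}
rP_0=\frac{2r}{N}\,e^{-(r^2+r_0^2)/N}\,\mathrm I_0\Big(\frac{2rr_0}{N}\Big).
\label{rice}
\end{equation}
This contains neither $\gamma$ nor $D'$. Setting both to zero shows that it is
the density of $|r_0+B(z)|$.

\textit{Capacity from pair correlations} Let $u_0$ be circular Gaussian with
power $S$, so that $\langle r^2\rangle=S+N$. Pinsker's estimate is
\[
\mathcal C_G=-\ln\Big[1-\frac{|\langle u_0u^*(z)\rangle|^2}{S(S+N)}\Big].
\]
The cross-correlation is already contained in (\ref{key}). Take $m=1$ and let
$\lambda\downarrow0$. Then $c(z)\to\cosh k_1z$ and $a(z)\to b/N$, where
$b=k_1z\tanh k_1z$ has $\mathrm{Re}\,b\ge0$. Multiplying by $u_0$ and using
$\langle r_0^2e^{-br_0^2/N}\rangle=S/(1+sb)^2$, we get
\[
\langle u_0u^*(z)\rangle=\frac{S\,e^{-D'z/2}}{(1+sb)^2\cosh^2k_1z}.
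\]
With $A=e^{D'z}|\cosh k_1z|^4$ this yields
\begin{equation}
\mathcal C_G=\ln\Big[1+\frac{s}{(1+s)A|1+sb|^4-s}\Big].
\label{CG}
\end{equation}
Let $S\to\infty$ with the fiber and the noise fixed. If $\gamma>0$, then $b\ne0$
and $\mathcal C_G\to0$. If $\gamma=0$ and $D'>0$, then $\mathcal C_G$ tends to the
constant $-\ln(1-e^{-D'z})$.

\textit{Direct lower bound on the Shannon capacity} We start again from
(\ref{sde}). Let $\theta(t)=\gamma\int_0^t|u|^2dt'+V(t)$, so that $e^{-i\theta}$
is the integrating factor of \cite{Mecozzi}. The product rule gives
$d(e^{-i\theta}u)=e^{-i\theta}dB$, and hence
\[
r=|u_0+Z|,\qquad Z=\int_0^ze^{-i\theta}dB .
\]
By the triangle inequality and the It\^o isometry,
\begin{equation}
\langle(r-r_0)^2\rangle\le\langle|Z|^2\rangle=N .
\label{mse}
\end{equation}
Thus the received amplitude estimates the transmitted one with an error bound
that does not depend on the power.

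Take any admissible input whose amplitude has finite differential entropy
$h(r_0)$. Discarding the phases cannot increase information, conditioning cannot
increase entropy, and the Gaussian maximizes entropy at a given second moment
\cite{CT}. Therefore
\begin{align}
\mathcal C\ge\mathcal I(r_0;r)&=h(r_0)-h(r_0-r\,|\,r)\nonumber\\
&\ge h(r_0)-\tfrac12\ln(2\pi eN).
\label{chain}
\end{align}
Choose $r_0$ to be the modulus of a centered real Gaussian of variance $S$. Then
$h(r_0)=\frac12\ln(\pi eS/2)$, and
\begin{equation}
\mathcal C\ge\tfrac12\ln\frac s4\qquad\text{for all }s>0 .
\label{quarter}
\end{equation}
This proves $\mathcal C\ge\frac12\ln s+O(1)$ for both channels, with a constant
independent of $\gamma$ and $D'$.

Ref.~\cite{TDYT} also gives an explicit bound $\mathcal C_0(s)$. It is the value
of $\mathcal I(r_0;r)$ for a circular Gaussian input of power $S$, as we now
check. For that input $r$ has density $2re^{-r^2/(S+N)}/(S+N)$. Divide
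(\ref{rice}) by this density and average the logarithm. With $x=2rr_0/N$ the
result is
\[
\mathcal I(r_0;r)=\ln(1+s)-(2s+1)+1+\langle\ln\mathrm I_0(x)\rangle .
\]
By (\ref{rice}), the joint density of $x$ and $y=r_0^2/N$ is
\[
\frac{x\,\mathrm I_0(x)}{2sy}\exp\Big[-(1+s^{-1})y-\frac{x^2}{4y}\Big].
\]
Integrating over $y$ with the standard representation
$\mathrm K_0(w)=\frac12\int_0^\infty e^{-\tau-w^2/4\tau}d\tau/\tau$ gives
\begin{multline}
\mathcal C\ge\mathcal C_0(s)=\ln(1+s)-2s\\
+\frac1s\int_0^\infty x\,\mathrm K_0\big(x\sqrt{1+s^{-1}}\big)\,
\mathrm I_0(x)\ln\mathrm I_0(x)\,dx .
\label{C0}
\end{multline}
No asymptotic analysis of this integral is needed. Here $r_0$ has density
$(2r_0/S)e^{-r_0^2/S}$ and $\langle\ln(r_0^2/S)\rangle=-\gamma_E$, where
$\gamma_E$ is Euler's constant. So $h(r_0)=1+\gamma_E/2+\frac12\ln(S/4)$, and
(\ref{chain}) gives, for all $s>0$,
\begin{equation}
\mathcal C_0(s)\ge\tfrac12\ln\frac{e^{1+\gamma_E}s}{8\pi}
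\ge\tfrac12\ln\frac s6 .
\label{C0bound}
\end{equation}

The same argument recovers the known high-SNR constants as lower bounds. For
either input, $r_0=\sqrt S\,\xi$ with $\xi>0$ of fixed law. By (\ref{rice}),
$r-r_0$ is distributed as $|\sqrt S\,\xi+B(z)|-\sqrt S\,\xi$. This is dominated by
$|B(z)|$ and tends to $\mathrm{Re}\,B(z)$ as $S\to\infty$ at fixed $N$. Hence
$\langle(r-r_0)^2\rangle\to N/2$, and (\ref{quarter}) and (\ref{C0bound}) each
gain $\frac12\ln2-o(1)$. This gives the asymptote $\frac12\ln(s/2)$ of
\cite{Lapidoth,YK} and the constant for Gaussian inputs recorded in
\cite{Terekhov}.

\textit{Discussion and conclusions} The formulae (\ref{pdf}), (\ref{CG}) and
(\ref{C0}) are those of \cite{TDYT}; our contribution is the derivation. For the
density, the family $(u^*)^me^{-a|u|^2}$ is closed under the noisy nonlinear
evolution and is large enough to determine the law. One application of It\^o's
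formula therefore suffices, with no continuum limit, eigenfunction expansion or
infinite product. Since the test functions are smooth and bounded, neither the
origin nor the delta-function initial condition needs separate analysis. For the
growth of capacity, the only property of the channel that is used is
(\ref{mse}).

The underlying devices are classical. Martingales built from a Riccati equation
are a standard way to compute quadratic functionals of Brownian motion and Bessel
processes \cite{PY}. A related Riccati reduction has been used for the quantum
Kerr medium \cite{OM}. The inequality (\ref{chain}) is the usual bound on
information in terms of estimation error \cite{CT}. The reduction to amplitudes
is due to \cite{TDYT}, which also remarks that amplitude correlations capture the
growth of capacity. The half-Gaussian input is that of \cite{Lapidoth,YK}.

All statements above concern the per-sample model (\ref{sde}). They make no claim
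about waveform channels with bandlimited receivers, for which spectral broadening
has to be taken into account \cite{YK,Kramer}.

\end{document}
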